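# Strongly polynomial randomized Lemke algorithm for separable convex quadratic flow and totally unimodular problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lemke's algorithm is a classical pivot method for linear complementarity problems (LCP). Applied to linear or quadratic programs, it passes through bases that need be neither primal nor dual feasible. Its only free choice is a positive covering vector, which we draw uniformly from the unit cube.

We consider LCPs of order $n$ whose matrix is an integer sufficient matrix with subdeterminants at most $\Delta$ in absolute value, plus an arbitrary nonnegative diagonal matrix. The expected number of pivots is $O(n^5\Delta^2\log(n\Delta))$, whatever the diagonal and the right-hand side are. Hence Lemke's algorithm minimizes separable convex quadratic functions under totally unimodular constraints in expected strongly polynomial time. For minimum cost flows with convex quadratic arc costs it takes $O(|E|^4\log|E|)$ pivots in expectation.

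**Keywords:** minimum cost flow problem; pivot algorithm; Lemke's algorithm; sufficient matrix; quadratic programming

## 1. Introduction

Strongly polynomial primal simplex variants were found for maximum flows by Goldfarb and Hao [12], and for minimum cost flows by Orlin [20]. Illés and Molnár-Szipai [15] showed that feasibility of the bases is not essential: a variant of the monotonic build-up simplex algorithm (MBU SA) of Anstreicher and Terlaky [3] finds a maximum flow in $2|V||E|^2$ pivots. They asked whether other algorithms that give up both primal and dual feasibility, such as those of criss-cross type, have similar bounds, and whether minimum cost flows can be handled too.

A natural setting for such algorithms is the linear complementarity problem, and the best known of them is due to Lemke [17]. It can take exponentially many pivots even for positive semidefinite matrices [19]. Polynomial bounds have been proved for random linear programs [2], and for matrix classes related to diagonal dominance, where a suitable covering vector can be constructed [1, 21].

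For linear programs with totally unimodular matrices, Tardos [24] gave a strongly polynomial algorithm. Randomized simplex methods for this class are due to Dyer and Frieze [10] and to Dadush and Hähnle [8]; see also Brunsch and Röglin [5]. Strongly polynomial algorithms for all linear programs have recently been announced, see [29] and its references.

Less is known for separable convex quadratic objectives. The running time of Granot and Skorin-Kapov [13] depends on the size of the quadratic coefficients, and that of Hochbaum and Shanthikumar [14] on the right-hand side and the required accuracy. Végh [26] obtained a strongly polynomial algorithm for network flow constraints, using a scaling method designed for the purpose.

We show that Lemke's algorithm, with a uniformly random covering vector and no other change, is strongly polynomial in expectation for separable convex quadratic objectives under arbitrary totally unimodular constraints. We are not aware of an earlier strongly polynomial algorithm for this class, or of a polynomial bound for Lemke's algorithm on quadratic flow problems. The theorem covers every LCP whose matrix is an integer sufficient matrix with polynomially bounded subdeterminants, plus any nonnegative diagonal matrix. The instance itself is not random, and it may be degenerate or infeasible.

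For linear objectives we obtain a randomized criss-cross type algorithm that solves minimum cost flow problems from any basis in a strongly polynomial expected number of pivots. This answers the two questions above for that type of algorithm. We do not improve the best pivot bounds for linear network problems.

Section 2 describes the algorithm and reduces the counting of pivots to a geometric question. Section 3 relates it to parametric simplex algorithms. Section 4 contains the proof of the bound, and Section 5 lists some remaining problems.

## 2. Preliminaries

We refer to [6] for the basic theory of complementary pivoting. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, where $n\ge2$, the LCP asks for vectors $z,w$ with

$$w=q+Mz,\qquad z,w\ge0,\qquad z_kw_k=0\quad(k=1,\dots,n).$$

It is *infeasible* if the first two conditions cannot be satisfied.

A matrix $M_0$ is *column sufficient* if

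$$z_k(M_0z)_k\le0\ \text{ for all }k\quad\Longrightarrow\quad z_k(M_0z)_k=0\ \text{ for all }k. \tag{1}$$

It is *sufficient* if both $M_0$ and $M_0^T$ are column sufficient [7]. Examples are P-matrices and positive semidefinite matrices, symmetric or not. By a theorem of Väliaho [25], sufficient matrices belong to the class $P_*$ of [16]. That is, there is a constant $\gamma$, depending on $M_0$, such that for all $z$

$$\sum_k\max\{0,-z_k(M_0z)_k\}\le\gamma\sum_k\max\{0,z_k(M_0z)_k\}. \tag{2}$$

The value of $\gamma$ will not enter our bounds.

**Assumption (A).** $M=M_0+R$, where $M_0$ is an integer sufficient matrix and $R=\operatorname{diag}(r_1,\dots,r_n)$ has nonnegative real entries.

This assumption is in force from now on. We use the following notation:

- $\Delta\ge1$ is an integer bounding the absolute values of the subdeterminants of $M_0$;
- $N=n+\sum_{i,k}|(M_0)_{ik}|$, so that $N\le2n^2\Delta$;
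- $h\le n$ is the number of distinct values among $r_1,\dots,r_n$;
- $e_k$ is the $k$th unit vector, and $Q=[0,1]^n$.

The main example is the separable convex quadratic program

$$\min\ \sum_k\Big(c_kx_k+\tfrac12r_kx_k^2\Big),\qquad Ax\le b,\quad x\ge0, \tag{3}$$

with an integer matrix $A$ and $r\ge0$. Its optimality conditions form an LCP with

$$M_0=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad R=\begin{pmatrix}\operatorname{diag}(r)&0\\0&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\b\end{pmatrix}. \tag{4}$$

Here $M_0$ is skew-symmetric, hence sufficient. Each of its nonzero subdeterminants is, up to sign, a product of at most two subdeterminants of $A$. So we may take $\Delta=1$ if $A$ is totally unimodular.

Lemke's algorithm introduces a variable $\mu$ and a *covering vector* $d>0$, and pivots in the system

$$w=q+\mu d+Mz,\qquad z,w,\mu\ge0. \tag{5}$$

**Algorithm 1** Lemke's algorithm with a random covering vector

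1. If $q\ge0$, return $z=0$. Otherwise draw $d$ uniformly from $Q$.
2. Start with all $w_k$ basic. Let $\mu$ enter, and let the variable $w_k$ with the smallest $q_k/d_k$ leave.
3. Increase the complementary pair of the variable that has just left. If no basic variable blocks the increase, report infeasibility.
4. Choose the leaving variable by the minimum ratio test, preferring $\mu$ if it attains the minimum, and pivot. If $\mu$ has left, return $(z,w)$. Otherwise go to step 3.

By a *tie* we mean that the leaving variable in step 2 or step 4 is not uniquely determined by these rules.

A *face* $F$ is obtained by prescribing, for each $k$, that $z_k=0$, or that $w_k=0$, or both. It consists of the pairs $(z,w)\ge0$ satisfying these prescriptions. Its cone

$$C(F)=\{w-Mz:(z,w)\in F\}$$

is generated by the columns of $[I,-M]$ whose variables are not fixed. We call $F$ a *wall of index $j$* if $j$ is the only index at which both variables are fixed, and the $n-1$ generators are linearly independent. There are at most $n2^{n-1}$ walls. A wall is *hit* if $q+\mu d\in C(F)$ for some $\mu>0$.

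Finally, $d$ is *generic* if it lies in no subspace spanned by $q$ and $n-2$ columns of $[I,-M]$. The nongeneric vectors are covered by at most $4^n$ hyperplanes, so $d$ is generic with probability one.

**Lemma 1.** *The following hold for Algorithm 1 with any $d>0$.*

*a) If $d$ is generic, then every solution of (5) with $\mu>0$ has at least $n-1$ nonzero entries in $(z,w)$, and no tie occurs.*

*b) The number of pivots made until termination or the first tie is at most one more than the number of walls that are hit.*

*c) If infeasibility is reported before any tie occurs, then the LCP is infeasible.*

**Proof:** A solution with $\mu>0$ and at most $n-2$ nonzero entries in $(z,w)$ expresses $d$ through $q$ and $n-2$ columns. A tie produces such a solution. This proves a).

As long as no tie occurs, the bases containing $\mu$ are nondegenerate. Lemke's path argument [17], [6, Section 4.4] then shows that no basis is repeated, and that the algorithm cannot end on the initial ray, on which $z=0$. Every visited basis containing $\mu$ has $\mu>0$, and its other $n-1$ variables define a wall that is hit. Different bases give different walls, which proves b).

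For c), suppose the algorithm ends on a ray $(z,w,\mu)+\theta(\tilde z,\tilde w,\tilde\mu)$, $\theta\ge0$, of complementary solutions of (5). If $\tilde z=0$, then $\tilde w=\tilde\mu d>0$ and $z=0$, so this would be the initial ray. Thus $\tilde z\ne0$. Complementarity gives

$$\tilde z_k(M_0\tilde z)_k=-\tilde\mu d_k\tilde z_k-r_k\tilde z_k^2\le0,$$

and (1) implies $\tilde\mu=0$.

Suppose that $z^\circ\ge0$ satisfies $q+Mz^\circ\ge0$. Put $w^\circ=q+\mu d+Mz^\circ>0$. For a point $(z',w',\mu)$ of the ray and $\xi=z^\circ-z'$ we have

$$\xi_k(M_0\xi)_k\le\xi_k(w^\circ_k-w'_k)\le z^\circ_kw^\circ_k-z'_kw^\circ_k .$$

These products are bounded above along the ray, and at least one tends to $-\infty$. This contradicts (2). ■

## 3. Comparison with parametric simplex algorithms

Let $r=0$ in (3). The tableau of any basis of a linear program can be written in this form, with no sign conditions on $b$ and $c$. The perturbed data $(c,b)+\mu d$ make this basis optimal for large $\mu$.

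Dantzig's *self-dual simplex algorithm* [9], the linear programming form of Lemke's algorithm, lowers $\mu$ to zero while keeping the basis optimal. It makes a primal pivot when a perturbed reduced cost is about to become negative, and a dual pivot when a perturbed basic variable is. The quantity in question is affine in $\mu$, so it is negative at $\mu=0$. Each pivot is therefore admissible for the original problem in the sense of criss-cross methods [11].

The MBU SA also follows a parametric problem, whose parameter is the value of the driving variable. In [15] the reduced costs lie in $\{0,\pm1\}$, and the bound comes from resolving ties by labels. With general costs there need not be any ties to resolve, and a one-parameter minimum cost flow problem can have exponentially many breakpoints [28]. We use the freedom in choosing the direction of the parametrization instead. For the shadow vertex method on general polytopes this freedom does not suffice, as Black and Xue [4] show.

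The analyses closest to ours are those of the shadow vertex method in [5, 8]. They bound the number of cones met by a random segment, and Lemmas 3 and 4 adapt this idea. Their bounds require the cones to be well conditioned, which fails for quadratic objectives. Already for $A=(1)$ in (3), the complementary cone generated by $(-r,1)$ and $(0,1)$ becomes arbitrarily thin as $r\to0$.

What remains true is that a small change in $q$ causes a small change in at least one of $z_k$ and $w_k-r_kz_k$, for every $k$. Up to sign and translation, these are the current and the voltage of an element in Minty's electrical model of convex flows [18]. The statement is an algebraic version of the no-gain property of resistive networks, see e.g. [27].

## 4. Proving Strong Polynomiality

We classify the walls by their distance

$$\delta(F)=\min\{\|q-p\|_1:p\in C(F)\}$$

from $q$. Among the walls whose distances agree up to a factor of two, only polynomially many are hit in expectation ("crossing lemma"). We then show that the distances have only polynomially many orders of magnitude ("main lemma"). Neither bound depends on the size of the entries of $q$ or $R$.

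It is convenient to replace $w$ by $v=w-Rz$, so that $w-Mz=v-M_0z$. In these coordinates a face is a product of planar sets $L_k$, each of which is one of

$$V_k=\{(0,v):v\ge0\},\qquad Z_k=\{(z,-r_kz):z\ge0\},\qquad \{(0,0)\}.$$

Two points $(z,v)$ and $(z',v')$, of the same face or of different faces, satisfy

$$(z_k-z'_k)(v_k-v'_k)=-z_kw'_k-z'_kw_k-r_k(z_k-z'_k)^2\le0. \tag{6}$$

**Lemma 2 (No-gain lemma).** *Let $z,v\in\mathbb R^n$ satisfy $z_kv_k\le0$ for all $k$. Then for every $k$*

$$\min\{|z_k|,|v_k|\}\le\Delta\,\|v-M_0z\|_1 .$$

**Proof:** Let $p=v-M_0z$. Consider the solutions of $\bar v-M_0\bar z=p$ in which each coordinate is zero or has the sign of the corresponding coordinate of $(z,v)$. They form a pointed polyhedron. Hence

$$(z,v)=(\hat z,\hat v)+(z',v'),$$

where the first term is a convex combination of vertices and the second lies in the recession cone.

The nonzero coordinates of a vertex are coordinates of $B^{-1}p$, for a nonsingular $n\times n$ submatrix $B$ of $[-M_0,I]$. By Cramer's rule and integrality, the entries of $B^{-1}$ are at most $\Delta$ in absolute value. So all coordinates of $(\hat z,\hat v)$ are at most $\Delta\|p\|_1$ in absolute value.

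The second term satisfies $v'=M_0z'$ and $z'_kv'_k\le0$ for all $k$. By (1), for each $k$ we have $z'_k=0$ or $v'_k=0$, and the claim follows. ■

To the index $j$ we assign the vector

$$u_j=e_j+M_0e_j .$$

It is the value of $v-M_0z$ at $(z,v)=(-e_j,e_j)$. It does not depend on $R$, and $\sum_j\|u_j\|_1\le N$.

**Lemma 3 (Threshold lemma).** *Let $F$ be a wall of index $j$, and let $H$ be the hyperplane spanned by $C(F)$.*

*a) We have $u_j\notin H$, and the number $\lambda(F)$ defined by $q\in H+\lambda(F)u_j$ satisfies $|\lambda(F)|\le\Delta\,\delta(F)$.*

*b) If $F'\ne F$ is another wall of index $j$, then no line parallel to $u_j$ meets the relative interiors of both $C(F)$ and $C(F')$.*

**Proof:** Every vector of $H$ has the form $v-M_0z$, where $z_j=v_j=0$ and, for each $k\ne j$, either $z_k=0$ or $v_k=-r_kz_k$. Applying Lemma 2 at the index $j$ to $(z-\lambda e_j,\,v+\lambda e_j)$ gives

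$$|\lambda|\le\Delta\|p\|_1\qquad\text{whenever }p\in H+\lambda u_j .$$

Taking $p=0$ shows that $u_j\notin H$. Taking $p=q-p'$, where $p'\in C(F)$ is nearest to $q$, completes a).

For b), suppose that $v-M_0z$ and $v'-M_0z'$ are relative interior points of the two cones, with $(z,v)\in F$ and $(z',v')\in F'$, and that their difference is $\lambda u_j$. Put $\xi=z-z'+\lambda e_j$. Then

$$M_0\xi=v-v'-\lambda e_j .$$

The product $\xi_k(M_0\xi)_k$ equals $-\lambda^2$ for $k=j$, and is nonpositive for $k\ne j$ by (6).

All variables that are not fixed are positive at relative interior points. Since $F\ne F'$, some $k\ne j$ has $z_kw'_k+z'_kw_k>0$. The product at this index is negative, contradicting (1). ■

**Lemma 4 (Crossing lemma).** *Let $d$ be uniform in $Q$. A wall with $\delta(F)=0$ is hit with probability zero. For any $\sigma>0$, the expected number of walls with $\sigma<\delta(F)\le2\sigma$ that are hit is at most $2nN\Delta$.*

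**Proof:** Writing $t=1/\mu$, the wall $F$ is hit exactly when $d\in C(F)-tq$ for some $t>0$. If $\lambda(F)=0$, this forces $d$ to lie in the hyperplane $H$ spanned by $C(F)$, which has probability zero. By Lemma 3 this includes the case $\delta(F)=0$.

Fix $j$, and let $\mathcal F$ be the set of walls of index $j$ with $\sigma<\delta(F)\le2\sigma$ and $\lambda(F)\ne0$. If $F\in\mathcal F$ is hit at the value $t$, then $q+d/t\in C(F)$. Hence $\sigma<\|d\|_1/t$, and so $t<n/\sigma$.

Let $\pi$ be the orthogonal projection along $u_j$. The set $C(F)-tq$ lies in the hyperplane $H-t\lambda(F)u_j$. Integrating over these parallel hyperplanes gives

$$\Pr(F\text{ is hit})=|\lambda(F)|\,\|u_j\|_2\int_0^{n/\sigma}\operatorname{vol}_{n-1}\pi\big((C(F)-tq)\cap Q\big)\,dt .$$

For fixed $t$, the projected sets belonging to different $F\in\mathcal F$ are disjoint up to measure zero, by Lemma 3 b). They all lie in $\pi(Q)$. This projection of the cube has volume $\|u_j\|_1/\|u_j\|_2$, as one sees by adding the projections of one facet from each opposite pair.

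Since $|\lambda(F)|\le2\Delta\sigma$ by Lemma 3 a), we obtain

$$\sum_{F\in\mathcal F}\Pr(F\text{ is hit})\le2\Delta\sigma\cdot\frac n\sigma\cdot\|u_j\|_1=2n\Delta\|u_j\|_1 .$$

Summing over $j$ proves the lemma. ■

To count orders of magnitude we use a variant of a lemma of Goemans, reported in [22].

**Lemma 5 (Counting lemma).** *Let $y\in\mathbb R^\ell$ and $\Lambda=6\ell\Delta$. The positive numbers of the form $a^Ty$, with $a\in\mathbb Z^\ell$ and $\|a\|_\infty\le\Delta$, can be covered by fewer than $3\ell$ intervals of the form $[s/\Lambda,s]$.*

**Proof:** Let $s_1$ be the largest of these numbers, and let $s_{i+1}$ be the largest one below $s_i/\Lambda$, as long as one exists. The intervals $[s_i/\Lambda,s_i]$ cover all the numbers.

Suppose that $s_{3\ell}$ exists. The sums $\sum_{i\le3\ell}c_is_i$ with $c_i\in\{0,\dots,\Lambda-1\}$ are pairwise different, because $s_i>(\Lambda-1)\sum_{i'>i}s_{i'}$. So there are $\Lambda^{3\ell}$ of them.

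Each sum equals $a^Ty$ for an integer vector with $\|a\|_\infty\le3\ell(\Lambda-1)\Delta$. There are at most $(6\ell\Lambda\Delta)^\ell=\Lambda^{2\ell}$ such vectors, a contradiction. ■

We also need a theorem of the alternative [23, Theorem 22.6]. An *elementary vector* of a subspace is a nonzero vector of minimal support. Let $\mathcal L$ be a subspace, and let $\mathcal B$ be a product of nonempty closed intervals, possibly unbounded. Then

$$\mathcal L\cap\mathcal B\ne\emptyset\iff\sup_{x\in\mathcal B}a^Tx\ge0\ \text{ for every elementary vector }a\text{ of }\mathcal L^\perp. \tag{7}$$

We apply this to $\mathcal L=\{(\zeta,M_0\zeta):\zeta\in\mathbb R^n\}$. The elementary vectors of $\mathcal L^\perp$ are the nonzero multiples of the rows of the tableaux $B^{-1}[-M_0,I]$. By Cramer's rule, it suffices in (7) to consider integer vectors $a$ with $\|a\|_\infty\le\Delta$.

The exact value of $\delta(F)$ may involve products of many $r_k$. The next proof shows that its order of magnitude is that of a number from Lemma 5, divided by a factor depending on a single $r_k$.

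**Lemma 6 (Main lemma).** *As $F$ ranges over all faces, the positive values of $\delta(F)$ meet only $O(hn\log(n\Delta))$ of the intervals $(2^i,2^{i+1}]$, $i\in\mathbb Z$.*

**Proof:** *Case a: the LCP has a solution $(z^*,w^*)$.* Put $v^*=w^*-Rz^*$, so that $q=v^*-M_0z^*$. Let $y\in\mathbb R^{4n}$ list the numbers

$$z_k^*,\qquad w_k^*,\qquad v_k^*,\qquad w_k^*/r_k\qquad(k=1,\dots,n),$$

where the last one is replaced by $0$ if $r_k=0$. Let $\mathcal Y$ be the set of positive numbers $a^Ty$ with $a\in\mathbb Z^{4n}$ and $\|a\|_\infty\le\Delta$. Let

$$\mathcal S=\{1,2\}\cup\{1+r_k:1\le k\le n\}\cup\{1/r_k:r_k>0\}.$$

Neither set depends on a face. We claim that every face with $\delta=\delta(F)>0$ satisfies

$$\frac{s}{2n\Delta^2\beta}\le\delta\le\frac{3Ns}{\beta}\qquad\text{for some }s\in\mathcal Y,\ \beta\in\mathcal S. \tag{8}$$

*Step 1: replacing the face by a box.* Write $F=\prod_kL_k$, and choose $(z,v)\in F$ attaining the distance $\delta$. Put $\zeta=z-z^*$ and $\omega=v-v^*$. Then $\|\omega-M_0\zeta\|_1=\delta$, and $\zeta_k\omega_k\le0$ by (6).

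Let $X=\{k:|\omega_k|\le\Delta\delta\}$. By Lemma 2, $|\zeta_k|\le\Delta\delta$ for all $k\notin X$.

For $\varepsilon\ge0$ we define a planar set $P_k(\varepsilon)$ and a rectangle $\mathcal B_k(\varepsilon)$.

- If $k\in X$, let $P_k(\varepsilon)$ consist of the points of $L_k-(z_k^*,v_k^*)$ whose second coordinate is in $[-\varepsilon,\varepsilon]$. Let $J_k(\varepsilon)$ be its projection to the first coordinate, and put $\mathcal B_k(\varepsilon)=J_k(\varepsilon)\times[-2\varepsilon,2\varepsilon]$.
- If $k\notin X$, let $P_k(\varepsilon)$ consist of the points of $L_k-(z_k^*,v_k^*)$ whose first coordinate is in $[-\varepsilon,\varepsilon]$. Let $J_k(\varepsilon)$ be its projection to the second coordinate, and put $\mathcal B_k(\varepsilon)=[-\varepsilon,\varepsilon]\times(J_k(\varepsilon)+[-\varepsilon,\varepsilon])$.

Call $\varepsilon$ *good* if $\mathcal L$ meets $\mathcal B(\varepsilon)=\prod_k\mathcal B_k(\varepsilon)$.

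The value $\varepsilon=\Delta\delta$ is good. Indeed, $(\zeta_k,\omega_k)\in P_k(\varepsilon)$ and $|\omega_k-(M_0\zeta)_k|\le\varepsilon$ for all $k$, so $(\zeta,M_0\zeta)\in\mathcal B(\varepsilon)$.

Conversely, let $\varepsilon$ be good. Every point of $\mathcal B_k(\varepsilon)$ is within $3\varepsilon$, in both coordinates, of some point of $P_k(\varepsilon)$. Hence some $(\zeta',\omega')\in F-(z^*,v^*)$ is within $3\varepsilon$, in every coordinate, of a point of $\mathcal L$. It follows that

$$\delta\le\|\omega'-M_0\zeta'\|_1\le3N\varepsilon. \tag{9}$$

*Step 2: the least good value.* The intervals $J_k(\varepsilon)$ are listed below, with the index $k$ omitted from the numbers.

| Case | $J_k(\varepsilon)$, when nonempty | Nonempty exactly when |
|---|---|---|
| $k\in X$, $L_k=Z_k$, $r>0$ | $[\max\{-z^*,(-w^*-\varepsilon)/r\},\ (-w^*+\varepsilon)/r]$ | $\varepsilon\ge v^*$ |
| $k\in X$, $L_k=Z_k$, $r=0$ | $[-z^*,\infty)$ | $\varepsilon\ge v^*$ |
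| $k\in X$, $L_k=V_k$ | $\{-z^*\}$ | $\varepsilon\ge-v^*$ |
| $k\in X$, $L_k=\{(0,0)\}$ | $\{-z^*\}$ | $\varepsilon\ge v^*$ and $\varepsilon\ge-v^*$ |
| $k\notin X$, $L_k=Z_k$ | $[-w^*-r\varepsilon,\ \min\{-v^*,-w^*+r\varepsilon\}]$ | always |
| $k\notin X$, $L_k=V_k$ | $[-v^*,\infty)$ | $\varepsilon\ge z^*$ |
| $k\notin X$, $L_k=\{(0,0)\}$ | $\{-v^*\}$ | $\varepsilon\ge z^*$ |

Consider the upper endpoint, or the negative of the lower endpoint, of a side of $\mathcal B_k(\varepsilon)$. It is either $+\infty$ or the minimum of at most two affine functions of $\varepsilon$. Their slopes lie in $\mathcal S\cup\{0\}$. Their constant terms are zero or, up to sign, one of the four entries of $y$ belonging to $k$. For one of the two sides of $\mathcal B_k(\varepsilon)$ the constant terms are zero.

Now combine the last column of the table with (7), expanding each minimum into separate inequalities. The good values $\varepsilon\ge0$ are then described by finitely many inequalities

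$$a^Ty+\rho\,\varepsilon\ge0,\qquad a\in\mathbb Z^{4n},\quad\|a\|_\infty\le\Delta .$$

Each $\rho$ is a sum of at most $2n$ elements of $\mathcal S$, multiplied by coefficients from $\{1,\dots,\Delta\}$. If $\rho>0$ and $\beta$ is the largest element of $\mathcal S$ occurring in it, then $\beta\le\rho\le2n\Delta\beta$.

Thus there is a least good value $\varepsilon^*$. By Step 1,

$$\varepsilon^*/\Delta\le\delta\le3N\varepsilon^*.$$

In particular $\varepsilon^*>0$, so some inequality with $\rho>0$ is tight at $\varepsilon^*$. Therefore $\varepsilon^*=s/\rho$ with $s\in\mathcal Y$, and (8) follows.

*Step 3: counting.* By Lemma 5, $\mathcal Y$ is covered by fewer than $12n$ intervals whose endpoints have ratio $24n\Delta$. Also $|\mathcal S|\le2h+2$. By (8), the positive distances lie in at most $12n(2h+2)$ intervals whose endpoints have ratio

$$24n\Delta\cdot2n\Delta^2\cdot3N\le288(n\Delta)^4 .$$

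Each of these meets $O(\log(n\Delta))$ intervals $(2^i,2^{i+1}]$, which settles Case a.

*Case b: the LCP has no solution.* The right-hand sides for which a solution exists form the closed set $\bigcup_FC(F)$. Let $q^*$ be a point of this set nearest to $q$ in the $\ell_1$ norm, at distance $\delta_0>0$. Let $\delta^*(F)$ denote the distances measured from $q^*$.

We have $\delta(F)\ge\delta_0$ and $|\delta(F)-\delta^*(F)|\le\delta_0$. So either $\delta_0\le\delta(F)<2\delta_0$, or $\delta(F)$ and $\delta^*(F)$ agree up to a factor of two. If Case a gives $K$ intervals for $q^*$, then $3K+2$ intervals suffice for $q$. ■

**Theorem 1.** *Let $M$ satisfy Assumption (A), and let $q\in\mathbb R^n$ be arbitrary. With probability one, Algorithm 1 solves the LCP or correctly reports that it is infeasible. The expected number of pivots is*

$$O\big(h\,n^2N\Delta\log(n\Delta)\big),\quad\text{and in particular}\quad O\big(n^5\Delta^2\log(n\Delta)\big).$$

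*The same holds if the coordinates of $d$ are drawn independently and uniformly from $\{i/8^n:1\le i\le8^n\}$, and the algorithm is restarted with a new $d$ whenever a tie occurs.*

**Proof:** By Lemmas 4 and 6, the expected number of walls that are hit is $2nN\Delta\cdot O(hn\log(n\Delta))$. Since $d$ is generic with probability one, Lemma 1 gives the first statement.

For the second, note that the vectors $d$ for which a given wall is hit form a convex set. The discrete and the continuous distribution of one coordinate differ by at most $8^{-n}$ on any interval. Exchanging the coordinates one at a time, we see that the probability of a convex set changes by at most $n8^{-n}$. Hence the expected number of walls that are hit changes by at most $n^22^{n-1}8^{-n}\le1$.

A hyperplane has probability at most $8^{-n}$ under the discrete distribution. So a run meets a tie with probability at most $4^n8^{-n}\le1/2$. Lemma 1 b) applies to every run, and the restarts at most double the expected total. ■

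A pivot takes $O(n^2)$ arithmetic operations. With rational input and the discrete choice of $d$, the tableau entries are ratios of subdeterminants of $[I,-M,d,q]$, so they have polynomial encoding length. Thus the algorithm runs in expected strongly polynomial time whenever $\Delta$ is bounded by a polynomial in $n$.

**Corollary 1.** *Let $A$ be totally unimodular, with $n$ rows and columns in total. For arbitrary $b$, $c$ and $r\ge0$, Algorithm 1 solves (3), or shows that it has no optimal solution, in $O(n^5\log n)$ expected pivots.*

*For a minimum cost flow problem on a connected graph $(V,E)$, with finite lower bounds and convex quadratic arc costs, the bound is $O(|E|^4\log|E|)$. With linear costs it is $O(|E|^3\log|E|)$.*

**Proof:** Apply Theorem 1 to (4) with $\Delta=1$. For a flow problem, shift the lower bounds to zero, write each conservation equation as two inequalities, and add a row for each finite upper bound. The resulting matrix is totally unimodular, and both $n$ and $N$ are $O(|E|)$. For linear costs $h=1$. ■

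**Corollary 2.** *Consider a linear program in standard form, with $n$ variables and a totally unimodular matrix. From any basis, feasible or not, the self-dual simplex algorithm with $d$ uniform in $Q$ makes $O(n^4\log n)$ pivots in expectation.*

**Proof:** The starting tableau is totally unimodular, so (4) applies with $\Delta=h=1$. At each breakpoint $\mu>0$, a basic variable or a reduced cost vanishes. The other $n-1$ variables of the complementary basis define a wall whose cone contains $q+\mu d$.

For generic $d$, Lemma 1 a) shows that only one such quantity vanishes, both before and after the pivot. After the pivot it increases as $\mu$ decreases, so the breakpoints are strictly decreasing.

With probability one, $d$ lies in no hyperplane spanned by the cone of a wall. Each wall is then hit for at most one value of $\mu$. So the number of pivots is at most the number of walls that are hit, and Lemmas 4 and 6 give the bound. ■

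## 5. Conclusions and further directions

A random covering vector makes Lemke's algorithm strongly polynomial in expectation for separable convex quadratic programs with totally unimodular constraints. The algorithm needs no feasible starting point and performs no scaling. The proof uses only sufficiency and the bound on the subdeterminants, so it also covers complementarity problems that do not come from optimization.

Several questions remain. We do not know how to choose a good covering vector deterministically, and we have no matching lower bound for the exponents. The dependence on $\Delta$ is polynomial, so the theorem gives no polynomial algorithm for general sufficient matrices. The dual MBU SA and the exterior point algorithms, also named in [15], are not covered by this analysis.
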